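# Statistical and computational limits for the coefficient functions of ultra-high dimensional partially linear varying coefficient models with well-conditioned designs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the cost of a sparse ultra-high dimensional linear part when the coefficient functions of a partially linear varying coefficient model are estimated. At most $q$ of the $p$ linear coefficients are nonzero, and there is a fixed number of functions of Hölder smoothness $r>1/2$. We assume sub-Gaussian errors, covariates that are sub-Gaussian and well conditioned given the index variable, $p\ge n^3$, $\log p=O(\sqrt n)$ and $q\log p=o(n)$. No minimal signal strength is required. First, we show that the minimax rate for the squared $L_2$ error is $n^{-2r/(2r+1)}+(q\log p/n)^2$. It is attained by a spline estimator whose weights solve a semidefinite program of possibly superpolynomial size. A version of polynomial size pays one more term, equal to $(q/n)^{8r/(4r+1)}$ up to logarithms when $p$ is a power of $n$. Then, we prove a matching lower bound for tests given by low-degree polynomials. Finally, under the bipartite planted clique conjecture, no polynomial-time estimator improves this exponent when $p=n^3$ and $q=\lfloor n^\kappa\rfloor$ with $1/2<\kappa<1$.

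**Keywords** High dimensionality · Partially linear varying coefficient model · Minimax rate · Computational lower bound · Bias correction

## 1 Introduction

Regression problems with far more covariates than observations are usually handled by assuming sparsity and penalizing the fit, for example by the Lasso (Tibshirani 1996) or SCAD (Fan and Li 2001). Often the many covariates serve only as adjustments, and the effects of interest change with an index such as age. This leads to the partially linear varying coefficient model

$$Y_i=x_i^\top\beta_0+z_i^\top\alpha_0(u_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $x_i\in\mathbb R^p$, $z_i\in\mathbb R^d$, $u_i\in[0,1]$, and the observations are independent and identically distributed. The vector $\beta_0$ has at most $q$ nonzero entries, the components of $\alpha_0$ have smoothness $r$, and $d$ is fixed.

For fixed $p$, model (1) was studied by Fan and Huang (2005) and Ahmad et al. (2005). Wang et al. (2019) allowed $p$ to grow exponentially. They showed that a local minimizer of the SCAD criterion, with $K\asymp n^{1/(2r+1)}$ B-splines, estimates $\alpha_0$ with squared error $O_P\{(K+q)/n\}$, and they drew attention to the presence of $q$ in this rate. Their result needs $q^3=o(n)$ and nonzero coefficients much larger than $\sqrt{(K+q)/n}$. We ask how $q$ must enter the rate when the signal condition is removed.

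Without a signal condition, the error bounds for penalized least squares contain the term $\rho_n=q\log p/n$ (Müller and van de Geer 2015; Zhu 2017). Yu et al. (2019) gave a minimax lower bound containing $q\log(p/q)/n$ for a component of a partially linear additive model.

For a single linear coefficient, bias correction reduces the squared remainder to $\rho_n^2$ (Zhang and Zhang 2014; Javanmard and Montanari 2014). This cannot be improved when the design distribution is unknown (Ren et al. 2015; Cai and Guo 2017). A function, however, has a growing number of coefficients, and the remainder bound for the groupwise correction of Mitra and Zhang (2016) grows with the size of the group. The corrections of Gregory et al. (2021) and Guo et al. (2019) for additive models assume that the dependence among the covariates is also sparse.

In this paper, we assume sub-Gaussian errors and a design that is sub-Gaussian and well conditioned given $u$, with no sparsity in its dependence structure. We take $r>1/2$, $p\ge n^3$, $\log p=O(\sqrt n)$ and $\rho_n\to0$. The answer involves two quantities,

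$$\psi_n=n^{-2r/(2r+1)}+\rho_n^2,\qquad \varphi_n(D)=(\rho_n^4/D)^{2r/(4r+1)}.$$

The minimax rate is $\psi_n$. Thus the linear part costs no more for a whole function than for one coefficient. The classical rate is attainable if and only if $q\log p=O(n^{(r+1)/(2r+1)})$, a range that extends beyond $\sqrt n$.

The second quantity describes the price of computation. For $D=\ell\log p$ with $\ell\ge2$, a semidefinite program of size $e^{O(D)}$ attains $\psi_n+\varphi_n(D)$. When $\varphi_n(D)$ dominates, polynomials of degree $D$ cannot distinguish $\alpha_0=0$ from certain functions with squared norm of order $\varphi_n(D)$. For $p=n^3$ and $q=\lfloor n^\kappa\rfloor$, $1/2<\kappa<1$, we also obtain a lower bound for all polynomial-time estimators, conditional on the bipartite planted clique conjecture. To our knowledge, the upper bounds and the computational barrier are new. The statistical lower bound adapts the known argument for one coefficient.

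Section 2 presents the estimator and the bounds. Section 3 discusses implementation and gives two examples, and Section 4 concludes. Proofs are in the Appendix.

## 2 Methodology and asymptotic properties

We write $\|\cdot\|$ for the Euclidean norm of a vector, the operator norm of a matrix and the $L_2[0,1]$ norm of a vector of functions. Fix $d\ge1$, $r>1/2$ and $B\ge4$. Let $\mathcal P$ be the class of distributions that satisfy (1) and the following conditions.

(C1) We have $\|z\|_\infty\le B$. With $w=(x^\top,z^\top)^\top$, every unit vector $a\in\mathbb R^{p+d}$ satisfies, almost surely,
$$\mathrm E\{(a^\top w)^2\mid u\}\ge1/B,\qquad \mathrm E[\exp\{(a^\top w)^2/B^2\}\mid u]\le2.$$

(C2) The density of $u$ lies between $1/B$ and $B$ on $[0,1]$.

(C3) The error is independent of $(x,z,u)$, has mean zero, and satisfies $\mathrm E\exp(\varepsilon^2/B^2)\le2$.

(C4) For each $l$, $|\alpha_{0l}^{(r_0)}(u)-\alpha_{0l}^{(r_0)}(u')|\le B|u-u'|^{r-r_0}$, where $r_0$ is the largest integer below $r$.

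(C5) The vector $\beta_0$ has at most $q$ nonzero entries.

The dimensions depend on $n$, and we assume throughout:

(C6) $q\ge1$, $p\ge n^3$, $\log p=O(\sqrt n)$ and $\rho_n\to0$.

Condition (C1) is stronger than the eigenvalue condition of Wang et al. (2019), since it is conditional on $u$ and involves all $p$ covariates. Theorem 2(ii) shows that it cannot be restricted to sparse directions. The conditional law of $(x,z)$ is unknown and need not be smooth in $u$. All $O_P$ bounds for our estimator are uniform over $\mathcal P$.

### 2.1 Corrected spline estimator

Let $\pi(u)$ be the vector of $K$ B-splines of fixed order $\hbar\ge r$ with equally spaced knots, normalized to sum to one. Put $b(u)=\sqrt K\,\pi(u)$. Let $X$ and $\Pi$ be the matrices with rows $x_i^\top$ and $\Pi_i^\top=\{z_i\otimes b(u_i)\}^\top$. We start from the Lasso

$$(\tilde\beta,\tilde\gamma)\in\operatorname*{argmin}_{\beta,\gamma}\ n^{-1}\|Y-X\beta-\Pi\gamma\|^2+2\lambda\|\beta\|_1,\qquad\lambda=A\sqrt{\log p/n},\tag{2}$$

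where $A$ is a sufficiently large constant.

Choose an integer $\ell\ge2$ and put $D=\ell\log p$. Minimize the scalar $M$ over $W\in\mathbb R^{n\times dK}$ and symmetric $Z\in\mathbb R^{p\times p}$, subject to

$$\begin{gathered}W^\top\Pi=I,\qquad W^\top W\preceq\frac Mn I,\qquad X^\top WW^\top X\preceq\frac{MK}{n}I+Z,\\ \|Z_{TT}\|\le\frac{M(\sqrt{KD}+D)}{n}\quad\text{for all }T\subset\{1,\dots,p\}\text{ with }|T|\le\ell.\end{gathered}\tag{3}$$

Take a feasible point, depending only on the covariates, whose value of $M$ is at most twice the optimum. Define

$$\hat\gamma=W^\top(Y-X\tilde\beta),\qquad\hat\alpha_l(u)=b(u)^\top\hat\gamma_l,\quad l=1,\dots,d.\tag{4}$$

If (3) is infeasible, set $\hat\alpha=0$.

To explain the constraints, let $\gamma_0$ be the coefficients of a best uniform spline approximation to $\alpha_0$. Put $R_i=z_i^\top\alpha_0(u_i)-\Pi_i^\top\gamma_0$ and $v=\tilde\beta-\beta_0$. Then

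$$\hat\gamma-\gamma_0=W^\top\varepsilon+W^\top R-W^\top Xv.\tag{5}$$

The usual bound on the last term is the largest column norm of $W^\top X$ times $\|v\|_1$. Its square is of order $\rho_n^2(1+K/\log p)$. This ignores the fact that the columns can be made nearly orthogonal. Program (3) charges the bulk of their Gram matrix to $\|v\|^2$, and only the fluctuation $Z$ to $\|v\|_1^2$.

Choosing weights by a convex program follows Javanmard and Montanari (2014). The splitting of the Gram matrix is borrowed from sparse principal component analysis (d'Aspremont et al. 2007; Berthet and Rigollet 2013). The use of submatrices of intermediate size resembles Ding et al. (2021).

**Theorem 1** *Suppose that Conditions (C1)–(C6) hold, $K\to\infty$, $K=O(n^{1/(2r+1)})$ and $2\le\ell\le\ell_K:=2+\lfloor K/\log p\rfloor$. Then*

$$\|\hat\alpha-\alpha_0\|^2=O_P\left[K^{-2r}+\frac Kn+\rho_n^2\left\{1+\sqrt{\frac{K}{\ell\log p}}\right\}\right].\tag{6}$$

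**Corollary 1** *Suppose that Conditions (C1)–(C6) hold.*

*(i) If $K\asymp n^{1/(2r+1)}$ and $\ell=\ell_K$, the squared error is $O_P(\psi_n)$. If $q=O(n^{r/(2r+1)})$, the same holds with $\ell=2$.*

*(ii) For any $\ell\ge2$, put $D=\ell\log p$ and $K=\lceil\min\{n^{1/(2r+1)},(D/\rho_n^4)^{1/(4r+1)}\}\rceil$. If (3) is solved with $\min(\ell,\ell_K)$ in place of $\ell$, the squared error is $O_P\{\psi_n+\varphi_n(D)\}$.*

The restriction on $q$ in (i) holds whenever $r>1.5$ and $q^3=o(n)$, which is the range considered by Wang et al. (2019).

### 2.2 Minimax lower bound

The lower bounds involving $q$ are built on one family. Let $u$ be uniform on $[0,1]$, $z$ uniform on $\{-1,1\}^d$, $Y\sim N(0,1)$ and $e\sim N(0,I_p)$, all independent. For a set $S$ of $q$ indices with indicator vector $1_S$, a function $g$ and a number $t\ge0$, put

$$x=\{z_1g(u)+tY\}1_S+e.\tag{7}$$

Call the resulting law $P_{S,g,t}$, and write $P_0$ for the case $g=0$, $t=0$. By Lemma 4, model (1) holds with

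$$\beta_0=\frac{t\,1_S}{1+qt^2},\qquad\alpha_{01}=-\frac{qt\,g}{1+qt^2},\qquad\alpha_{0l}=0\quad(l\ge2).\tag{8}$$

Here $Y$ is independent of $(z,u)$, because the varying coefficient exactly cancels the effect carried by the $q$ active covariates. Any evidence that $\alpha_0\ne0$ must therefore come from $X$.

**Theorem 2** *Suppose that Condition (C6) holds.*

*(i) There is a constant $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\bar\alpha}\ \sup_{P\in\mathcal P}\Pr(\|\bar\alpha-\alpha_0\|^2\ge c\psi_n)>0,$$
*where the infimum is over all estimators.*

*(ii) If (C1) is required only for vectors $a$ with at most $2q$ nonzero entries among the first $p$, then (i) holds with $\psi_n$ replaced by $n^{-2r/(2r+1)}+\rho_n$.*

Part (i) and Corollary 1 identify $\psi_n$ as the minimax rate over $\mathcal P$. Hence a lower bound of the order given by Yu et al. (2019) does not persist in $\mathcal P$. Part (ii) shows that it returns when only sparse directions are controlled.

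### 2.3 Computational lower bounds

Theorem 2 uses a constant $g$. If $g$ instead oscillates with unknown signs, it can be much larger before any single column of $X$ reveals it. The next result concerns tests that pool columns through a polynomial.

**Theorem 3** *Suppose that Condition (C6) holds, and let $D=D_n\ge2$ be integers with $\varphi_n(D)\ge\psi_n$. There are a constant $c>0$ and, for large $n$, a prior on members of $\mathcal P$ satisfying $\|\alpha_0\|^2\ge c\varphi_n(D)$, with the following property. Let $\mathrm E_1$ refer to the resulting mixture law of the sample and $\mathrm E_0$ to $P_0$. Then*
$$|\mathrm E_1f-\mathrm E_0f|\le o(1)\sqrt{\operatorname{Var}_0f},$$
*uniformly over statistics $f$ that are square integrable under both laws and are polynomials of degree at most $D$ in the entries of $X$. Their coefficients may be arbitrary functions of $(Y_i,z_i,u_i)_{i\le n}$.*

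An estimator with squared error $o_P\{\varphi_n(D)\}$ would separate these two laws through its norm. The level $\varphi_n(D)$ agrees with Corollary 1(ii) up to a constant, including the powers of $\log p$.

Theorem 3 is unconditional, but it covers only polynomials. To cover all efficient estimators we use the following conjecture, taken from Brennan and Bresler (2020).

**Hypothesis BPC** Let $m$ and $p$ be polynomially related, $k=o(\sqrt m)$ and $q=o(\sqrt p)$. Consider an $m\times p$ matrix of independent fair bits. Under the alternative, a uniformly chosen $k\times q$ submatrix is overwritten with ones. No randomized polynomial-time test has both error probabilities tending to zero.

Algorithms may use real arithmetic and draw uniform and normal variables. An estimator must return its output in a form, such as spline coefficients, from which its norm can be computed.

**Theorem 4** *Assume Hypothesis BPC. Let $p=n^3$ and $q=\lfloor n^\kappa\rfloor$ with $1/2<\kappa<1$. No randomized polynomial-time estimator $\bar\alpha$ satisfies, uniformly over $\mathcal P$,*
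$$\|\bar\alpha-\alpha_0\|^2=O_P\{(q/n)^{8r/(4r+1)}(\log n)^{-8}\}.$$

Corollary 1(ii) with $\ell=2$ attains the exponent $8r/(4r+1)$, whereas the minimax exponent is 2.

## 3 Implementation and examples

### 3.1 Implementation

**Algorithm** By Schur complements, (3) is a semidefinite program of size $p^{O(\ell)}=e^{O(D)}$. It need only be solved to within a constant factor, which takes polynomial time for fixed $\ell$. For $\ell=\ell_K$ its size is $\exp\{O(K+\log p)\}$.

**Tuning parameters selection** The constant in (2) depends on $B$. The choices in Corollary 1(i) use $r$ but not $q$. The choice of $K$ in Corollary 1(ii) also uses $q$. When $\varphi_n(D)$ dominates, it calls for fewer knots than the classical rule.

### 3.2 Examples

**Example 1** Penalized least squares can incur the full cost $\rho_n$ within $\mathcal P$. Take (7) with $g\equiv q^{-1/2}$ and $t^2=\log p/n$, so that $\|\alpha_0\|^2\sim\rho_n$. Let $K\asymp n^{1/(2r+1)}$, and let $P_\Pi$ be the projection onto the columns of $\Pi$. The vector $(z_{i1})_{i\le n}$ lies in this space, so a Gaussian tail bound gives

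$$\max_j|X_j^\top(I-P_\Pi)Y|=O_P(\sqrt{n\log p}).$$

Suppose that the penalty level is much larger than $\sqrt{\log p/n}$, as Wang et al. (2019) require. With probability tending to one, $\beta=0$ is then the Lasso solution and a local minimizer of the SCAD criterion. Their iteration starts from the Lasso and remains there. Since $Y$ is independent of $\Pi$, the fitted function has squared norm $O_P(K/n)$. Its squared error is therefore $\rho_n\{1+o_P(1)\}$ whenever $K=o(q\log p)$.

**Example 2** Let $p=n^3$ and $q=\lfloor n^\kappa\rfloor$. Table 1 lists the term added to $n^{-2r/(2r+1)}$, ignoring logarithms, and the value of $\kappa$ at which it begins to dominate.

**Table 1** Cost of the linear part

| Procedure | Added term | Critical $\kappa$ | Value at $r=2$ |
|---|---|---|---|
| Penalized least squares in Example 1 | $q/n$ | $1/(2r+1)$ | 0.20 |
| Best polynomial-time estimator, under BPC | $(q/n)^{8r/(4r+1)}$ | $(4r+3)/(8r+4)$ | 0.55 |
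| Best estimator | $(q/n)^2$ | $(r+1)/(2r+1)$ | 0.60 |

If the active set is known, there is no added term. Indeed, (11) below shows that the normalized Gram matrix of $\Pi$ and the active columns has its smallest eigenvalue bounded away from zero. The oracle estimator thus has the form (5) with $\|W\|^2=O_P(1/n)$ and no third term. So within $\mathcal P$, the term $q/n$ in the oracle bound of Wang et al. (2019) can be removed.

## 4 Conclusion

Under Conditions (C1)–(C6), not knowing the active set adds $(q\log p/n)^2$ to the minimax rate for the coefficient functions. This rate is attained in polynomial time when $q=O(n^{r/(2r+1)})$. For sufficiently large $q$ there is a further barrier, proved here for low-degree tests and, under Hypothesis BPC, for polynomial-time estimators.

Several questions remain. We do not know whether the ordinary planted clique conjecture suffices for Theorem 4, or whether Corollary 1(ii) can be attained without knowing $q$. Our lower bounds use Gaussian linear covariates, and we have not treated the subclass of bounded ones. Designs between the two classes of Theorem 2, such as factor models, also deserve study.

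## Appendix: Some lemmas and proofs of main results

The letters $c,C,c_0,C_1$ denote positive constants that do not depend on $n$ or on $P\in\mathcal P$. The values of $c$ and $C$ may change between occurrences.

We use two standard tools (Vershynin 2018, Chaps. 2 and 4). First, independent centered variables $\xi_i$ with bounded sub-exponential norms satisfy

$$\Pr\Big(\Big|\sum_ia_i\xi_i\Big|>y\Big)\le2\exp\{-c\min(y^2/\|a\|^2,\ y/\|a\|_\infty)\}.\tag{9}$$

The second entry of the minimum can be omitted if the sub-Gaussian norms are bounded. Second, the unit sphere of $\mathbb R^s$ has a $1/4$-net with at most $9^s$ points. The norm of a matrix is at most twice the largest absolute value of its bilinear form on such nets, or of its quadratic form if it is symmetric.

The B-splines satisfy (de Boor 2001)

$$\|b(u)\|^2\le K,\qquad c\|a\|^2\le\int_0^1(a^\top b)^2\le C\|a\|^2,\qquad\sup_u|\alpha_{0l}(u)-b(u)^\top\gamma_{0l}|\le CK^{-r}.\tag{10}$$

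Let $U=(u_1,\dots,u_n)$ and $G=n^{-1}\sum_ib(u_i)b(u_i)^\top$. Under the conditions of Theorem 1, $\mathrm E\|G-\mathrm EG\|_F^2\le K^2/n\to0$, where $\|\cdot\|_F$ is the Frobenius norm. By (C2) and (10), $cI\preceq G\preceq CI$ with probability tending to one. In Lemmas 2 and 3 we condition on such a $U$.

**Lemma 1** *Let $Z$ be symmetric and $s\ge2$. If $\|Z_{TT}\|\le\tau$ whenever $|T|\le s$, then $|v^\top Zv|\le\tau(2\|v\|^2+6\|v\|_1^2/s)$ for all $v$.*

*Proof* This is a standard argument; compare Loh and Wainwright (2012). Sort the coordinates of $v$ by decreasing magnitude and split them into blocks $v_1,v_2,\dots$ of size $s'=\lfloor s/2\rfloor\ge s/3$. Since $\|v_{j+1}\|\le\|v_j\|_1/\sqrt{s'}$, we have $\sum_j\|v_j\|\le\|v\|+\|v\|_1/\sqrt{s'}$. Now sum the inequalities $|v_j^\top Zv_k|\le\tau\|v_j\|\|v_k\|$. □

**Lemma 2** *Under the conditions of Theorem 1, with probability tending to one,*

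$$n^{-1}\|Xv+\Pi\gamma\|^2\ge c(\|v\|^2+\|\gamma\|^2)-C\frac{\log p}{n}\|v\|_1^2\quad\text{for all }v,\gamma,\tag{11}$$

*and, with $\delta_n=\rho_n+K^{-2r}$,*

$$\|\tilde\beta-\beta_0\|^2\le C\delta_n,\qquad\|\tilde\beta-\beta_0\|_1^2\le Cn\delta_n^2/\log p.\tag{12}$$

*Proof* Put $a_\gamma(u)=(b(u)^\top\gamma_l)_{l\le d}$. By (C1), the conditional mean of the left side of (11) is at least

$$B^{-1}\Big\{\|v\|^2+n^{-1}\sum_i\|a_\gamma(u_i)\|^2\Big\}\ge c_0(\|v\|^2+\|\gamma\|^2),$$

where we may take $c_0\le1$. Let $\Delta_1,\Delta_2,\Delta_3$ be the deviations of $X^\top X/n$, $\Pi^\top X/n$ and $\Pi^\top\Pi/n$ from their conditional means, and let $\eta=c_0/16$.

We have $\mathrm E(\|\Delta_3\|_F^2\mid U)\le CK^2/n\to0$. For unit vectors $v$ and $\gamma$, the variables $(x_i^\top v)^2$ have bounded sub-exponential norms. The variables $(x_i^\top v)z_i^\top a_\gamma(u_i)$ have sub-Gaussian norms at most $C\|a_\gamma(u_i)\|$, and $\sum_i\|a_\gamma(u_i)\|^2\le Cn$. By (9), each of $|v^\top\Delta_1v|$ and $|\gamma^\top\Delta_2v|$ exceeds $\eta$ with probability at most $2e^{-cn}$.

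Let $s=\lfloor c'n/\log p\rfloor$ with $c'$ small, and take a union bound over $p^s9^{s+dK}$ net points. With probability tending to one, $\|\Delta_3\|\le\eta$, and all unit vectors $v$ with at most $s$ nonzero entries satisfy $|v^\top\Delta_1v|\le2\eta$ and $\|\Delta_2v\|\le2\eta$.

Apply Lemma 1 to $\Delta_1$ and $\Delta_2^\top\Delta_2$. For arbitrary $v$ and $\gamma$, the left side of (11) then differs from its conditional mean by at most
$$4\eta(2\|v\|^2+6\|v\|_1^2/s)+3\eta\|\gamma\|^2.$$
This proves (11). On the same event, $\max_j\|X_j\|\le C\sqrt n$.

Now let $X^*=(I-P_\Pi)X$ and $v=\tilde\beta-\beta_0$. For large $A$, (C3) gives $\|X^{*\top}\varepsilon\|_\infty\le n\lambda/2$ with probability tending to one. Minimizing over $\gamma$ in (2) and comparing $\tilde\beta$ with $\beta_0$ yields

$$n^{-1}\|X^*v\|^2\le\lambda\|v\|_1+2n^{-1}R^\top X^*v+2\lambda(2\sqrt q\|v\|-\|v\|_1).$$

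Since $2R^\top X^*v\le\|X^*v\|^2/2+2\|R\|^2$, it follows that

$$(2n)^{-1}\|X^*v\|^2+\lambda\|v\|_1\le F:=4\lambda\sqrt q\|v\|+CK^{-2r}.$$

By (11), $\|v\|^2\le C(F+F^2)$. Also $F^2\le C\rho_n\|v\|^2+CK^{-4r}$ and $\rho_n\to0$, so $\|v\|^2\le C(\sqrt{\rho_n}\|v\|+K^{-2r})$. Hence $\|v\|^2\le C\delta_n$ and $F\le C\delta_n$, which gives (12). □

**Lemma 3** *Under the conditions of Theorem 1, with probability tending to one, program (3) has a feasible point with $M\le C$.*

*Proof* Let $\Sigma(u)=\mathrm E(ww^\top\mid u)$, and let $\zeta_i$ consist of the last $d$ coordinates of $\Sigma(u_i)^{-1}w_i$. By (C1), these coordinates have bounded conditional sub-Gaussian norms. Moreover,

$$\mathrm E(\zeta_ix_i^\top\mid u_i)=0,\qquad\mathrm E(\zeta_iz_i^\top\mid u_i)=I_d.$$

Let $\Omega$ have rows $\{\zeta_i\otimes b(u_i)\}^\top$. The conditional mean of $\Omega^\top\Pi/n$ is $I_d\otimes G$, and that of $\Omega^\top\Omega/n$ is at most $C(I_d\otimes G)$. Both matrices deviate from their means by $O_P(K/\sqrt n)=o_P(1)$ in Frobenius norm. So, with probability tending to one, $W_0=\Omega(\Pi^\top\Omega)^{-1}$ exists and satisfies

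$$W_0^\top\Pi=I,\qquad\|W_0\|^2\le C/n,\qquad X^\top W_0W_0^\top X\preceq C_1Q,$$

where $Q=n^{-2}X^\top\Omega\Omega^\top X$.

For a fixed unit vector $v$, write

$$v^\top Qv=\frac1n\sum_{l=1}^d\sum_{k=1}^KV_{lk}^2,\qquad V_{lk}=\frac1{\sqrt n}\sum_{i=1}^nb_k(u_i)\zeta_{il}x_i^\top v.$$

Given $U$, the variables $\zeta_{il}x_i^\top v$ are independent over $i$, centered and sub-exponential. Since $G_{kk}\le C$ and $|b_k|\le\sqrt K$, inequality (9) gives

$$\Pr(|V_{lk}|>y\mid U)\le2\exp\{-c\min(y^2,\ y\sqrt{n/K})\}.\tag{13}$$

In particular, the $V_{lk}$ have bounded fourth moments, and $\mathrm E(Q\mid U)\preceq(CK/n)I$. Thus $Z=C_1\{Q-\mathrm E(Q\mid U)\}$ meets the third constraint in (3).

It remains to check the last constraint. Put $\bar V_{lk}=V_{lk}1\{V_{lk}^2\le n/K\}$. By (13), the variables $\bar V_{lk}^2$ have bounded sub-exponential norms. The probability that some $\bar V_{lk}$ differs from $V_{lk}$ is at most $CKe^{-cn/K}$. By the Cauchy–Schwarz inequality, a bound of the same form holds for $\sum_{l,k}\mathrm E(V_{lk}^2-\bar V_{lk}^2\mid U)$.

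For fixed $l$, and $k$ in a fixed residue class modulo $\hbar$, the $V_{lk}$ involve disjoint sets of observations. They are therefore independent given $U$. Applying (9) to the $\bar V_{lk}^2$ in each of these $d\hbar$ groups, we obtain

$$\Pr\{n|v^\top Zv|>C(\sqrt{KD}+D)\mid U\}\le Ce^{-3D}+CKe^{-cn/K}.$$

The nets for all supports of size $\ell$ have at most $(9p)^\ell\le e^{2D}$ points in total. Since $D\le K+2\log p$, $K=o(\sqrt n)$ and $\log p=O(\sqrt n)$, we have $D=o(n/K)$. Also $K\le e^D$. A union bound completes the proof. □

**Lemma 4** *The law $P_{S,g,t}$ satisfies (1) and (8). It belongs to $\mathcal P$ if $qt^2\le1$, $q\|g\|_\infty^2\le1$ and $\alpha_{01}$ satisfies (C4).*

*Proof* Put $x'=tY1_S+e$. The pair $(x',Y)$ is Gaussian and independent of $(z,u)$, and $\mathrm E(Y\mid x')=\beta_0^\top x'$. Hence $\varepsilon=Y-\beta_0^\top x'$ is normal with variance at most one and is independent of $(x,z,u)$. Substituting $x'=x-z_1g(u)1_S$ gives (1) and (8).

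For a unit vector $a=(v^\top,y^\top)^\top$ with $v\in\mathbb R^p$, we have
$$a^\top w=v^\top e+t(1_S^\top v)Y+z^\top y',$$
where $y'$ is obtained by adding $g(u)1_S^\top v$ to the first entry of $y$. Thus $\|y'-y\|\le\|v\|$, and the conditional variance $\|v\|^2+t^2(1_S^\top v)^2+\|y'\|^2$ lies in $[1/3,4]$. The conditional moment generating function is at most that of $N(0,4)$. Hence the exponential moment in (C1) is at most $(1-8/B^2)^{-1/2}\le2$. The remaining conditions are immediate. □

**Lemma 5** *Let $S$ be a uniformly chosen set of $q$ indices, and let $\mu\in\mathbb R^n$ be an independent bounded random vector. Let $L$ be the likelihood ratio of $\mu1_S^\top+N$ against $N$, where $N$ is an independent standard Gaussian matrix. Let $L^{\le D}$ be the orthogonal projection of $L$ onto polynomials of degree at most $D$. If $(\mu',S')$ is an independent copy of $(\mu,S)$ and $J=|S\cap S'|$, then*

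$$\mathrm E_0L^2=\mathrm E\exp(J\mu^\top\mu'),\qquad\mathrm E_0(L^{\le D})^2=\sum_{j=0}^D\frac{\mathrm E(J\mu^\top\mu')^j}{j!}.$$

*Under (C6), $\mathrm E\,p^{J/4}\to1$.*

*Proof* The identities are the standard formulas for a Gaussian shift with a random mean (Kunisky et al. 2019, Sect. 2), since the inner product of the two mean matrices is $J\mu^\top\mu'$. The moment generating function of $J$ is at most that of the binomial law with parameters $q$ and $q/p$ (Hoeffding 1963, Theorem 4). As $q\le n\le p^{1/3}$, we get $1\le\mathrm E\,p^{J/4}\le\exp(q^2p^{-3/4})\to1$. □

*Proof of Theorem 1* By Lemma 3, we may assume that $M\le C$. Since $W$ depends only on the covariates, the conditional mean of $\|W^\top\varepsilon\|^2$ is at most $C\|W\|_F^2\le CK/n$. By (10), $\|W^\top R\|^2\le CK^{-2r}$.

For the last term of (5), the constraints (3), Lemma 1 and (12) give

$$\begin{aligned}\|W^\top Xv\|^2&\le C\frac{K+D}{n}\|v\|^2+C\frac{\sqrt{KD}+D}{n\ell}\|v\|_1^2\\&\le C\frac{K+D}{n}\delta_n+C\delta_n^2\big(1+\sqrt{K/D}\big).\end{aligned}$$

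Since $D\le K+2\log p$ and $\log p/n\le\delta_n\to0$, the first term is at most $C(K/n+\delta_n^2)$. Finally, $\delta_n^2\le2\rho_n^2+2K^{-4r}$ and $K^{-4r}\sqrt K\le K^{-2r}$. Together with (10), this proves (6). □

*Proof of Corollary 1* The first claim follows from $\ell_K\log p\ge K$. For $\ell=2$, the last term of (6) is $O(\rho_n^2)$ if $\log p\ge K$. Otherwise it is $O(q^2K^2/n^2)$, which is $O(K/n)$ when $q=O(n^{r/(2r+1)})$.

For (ii), let $K'=(D/\rho_n^4)^{1/(4r+1)}$. Then $K'\to\infty$ and

$$\varphi_n(D)=(K')^{-2r}=\rho_n^2\sqrt{K'/D}.\tag{14}$$

If $\ell\le\ell_K$, substitute (14) into (6). If $\ell>\ell_K$, use also $\ell_K\log p\ge K$. □

*Proof of Theorem 2* First take $\beta_0=0$, let $(x,z,u)$ be distributed as under $P_0$, and let $Y=z_1\alpha_{01}(u)+\varepsilon$ with $\varepsilon\sim N(0,1)$. Then $(u,z_1Y)$ is sufficient and follows the ordinary nonparametric regression model. Stone (1982) gives the lower bound $cn^{-2r/(2r+1)}$ for the squared $L_2$ error in that model.

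Next take (7) with $t^2=\log p/(12n)$, $g\equiv t$ and $S$ uniform. These laws and $P_0$ belong to $\mathcal P$ for large $n$. The variables $(Y_i,z_i,u_i)_{i\le n}$ have the same distribution under all of them.

Given these variables, Lemma 5 applies with $\mu_i=t(z_{i1}+Y_i)$. With probability tending to one, $\|\mu\|^2\le3nt^2=(\log p)/4$. On that event the conditional $\chi^2$ divergence is at most $\mathrm E\,p^{J/4}-1\to0$. So the total variation distance between the mixture and $P_0^n$ tends to zero.

By (8), the two values of $\alpha_0$ are at least $\rho_n/24$ apart. Every estimator therefore has error at least $\rho_n/48$, with probability at least $1/2-o(1)$, under one of the laws. Combining the two lower bounds proves (i).

For (ii), use the same $t$ with $g=0$, and add $z_1(2q)^{-1/2}$ to every coordinate of $x$ under both hypotheses. This known transformation does not change the total variation distance, which tends to zero as above. If $v$ has at most $2q$ nonzero entries, then $(2q)^{-1/2}|\sum_jv_j|\le\|v\|$. So the proof of Lemma 4 verifies the restricted form of (C1). Now $\alpha_0=0$ under the first hypothesis, while under the second
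$$\|\alpha_0\|^2=\frac{qt^2}{2(1+qt^2)^2}\ge\frac{\rho_n}{96}.$$
This proves (ii). □

For the remaining proofs, fix a nonzero infinitely differentiable function $h$ with $0\le h\le1$ and support in $(0,1)$. Put $h_k(u)=h(Ku-k+1)$ for $k=1,\dots,K$. The function $\sum_ka_kh_k$ has squared norm $\|h\|^2\|a\|^2/K$, and it satisfies (C4) if $\|a\|_\infty\le cK^{-r}$ with $c$ small. Let $n_k=\sum_ih_k(u_i)^2$, which is at most a binomial variable with parameters $n$ and $1/K$.

*Proof of Theorem 3* Let $K=\lceil K'\rceil$, with $K'$ as in (14). The assumption $\varphi_n(D)\ge\psi_n$ implies that $D\le K\le\sqrt n$ for large $n$. For a small constant $\eta>0$, put

$$t^2=\eta\frac{\log p}{n},\qquad a^2=t^2\sqrt{K/D},\qquad g=a\sum_{k=1}^K\xi_kh_k.$$

The prior draws $S$ uniformly and $\xi_1,\dots,\xi_K$ as independent fair signs.

By (14), $qta=\eta\rho_n(K/D)^{1/4}\asymp\eta K^{-r}$. Also
$$qa^2\le C\varphi_n(D)/\rho_n\le C\rho_n^{(4r-1)/(4r+1)}\to0.$$
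For small $\eta$, Lemma 4 shows that all these laws belong to $\mathcal P$ and have $\|\alpha_0\|^2\ge c\eta^2\varphi_n(D)$.

Condition on $(Y_i,z_i,u_i)_{i\le n}$ and apply Lemma 5 with $\mu_i=z_{i1}g(u_i)+tY_i$. For an independent copy $\xi'$ of the signs, with corresponding $g'$ and $\mu'$,

$$\mu^\top\mu'=a^2\sum_k\xi_k\xi_k'n_k+t\sum_iz_{i1}(g+g')(u_i)Y_i+t^2\|Y\|^2.$$

We bound the $L^D$ norm of each term, integrating now over all the variables. The binomial moment bound gives $\|n_k\|_{L^D}\le C(n/K+D)\le Cn/K$. By the Khintchine and Minkowski inequalities, the first term has norm at most
$$Ca^2\sqrt{DK}\,n/K=C\eta\log p.$$
The second term is conditionally normal with variance at most $4nt^2a^2$, so its norm is at most
$$Cta\sqrt{nD}=C\eta(KD/n^2)^{1/4}\log p\le C\eta\log p.$$
The third has norm at most $Ct^2(n+D)\le C\eta\log p$.

For small $\eta$, we conclude that $\|\mu^\top\mu'\|_{L^D}\le(\log p)/4$. Since $J$ is independent of $\mu^\top\mu'$, averaging the conditional identity in Lemma 5 gives
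$$\mathrm E_0(L^{\le D})^2\le\mathrm E\,p^{J/4}\to1.$$
For $f$ as in the theorem,
$$\mathrm E_1f-\mathrm E_0f=\mathrm E_0\{(f-\mathrm E_0f)(L^{\le D}-1)\}.$$
As $\mathrm E_0L^{\le D}=1$, the Cauchy–Schwarz inequality completes the proof. □

*Proof of Theorem 4* Put

$$K=\lfloor(n/q)^{4/(4r+1)}\rfloor,\qquad m=K+1,\qquad k=\lfloor\sqrt m/\log n\rfloor,\qquad\theta=1/\log n.$$

Then $(m,p,k,q)$ meets the requirements of Hypothesis BPC, and $K=O(n^{2/3})$. We turn an $m\times p$ binary matrix into a sample from (1). Under the alternative, let $H$ and $S$ be the planted sets of rows and columns.

*Step 1: Gaussian entries.* This device is due to Ma and Wu (2015); see also Brennan et al. (2018). Let $f_\theta$ be the $N(\theta,1)$ density, and let $f_*$ be $f_\theta$ conditioned on the set $\{f_\theta\le1.5f_0\}$. The complement of this set has $f_\theta$-probability at most $\exp(-c\log^2n)$. Hence $f_*\le2f_0$ for large $n$.

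Replace each 1 by an independent draw from $f_*$ and each 0 by an independent draw from $2f_0-f_*$. Both can be sampled by rejection from $f_0$ with acceptance probability $1/2$, and stopping after $n$ trials has negligible effect. A fair bit becomes a standard normal variable. Up to $o(1)$ in total variation, the new matrix $N$ is standard Gaussian under the null hypothesis, and is shifted by $\theta1_H1_S^\top$ under the alternative.

*Step 2: Rotation.* Let $O$ be an orthogonal matrix with first row $m^{-1/2}(1,\dots,1)$, whose other rows form a uniformly random orthonormal basis of the complement. Write $\theta O1_H=(\xi_0,\xi^\top)^\top$. Then $\xi_0=\theta k/\sqrt m$, and $\xi$ is uniform on the sphere in $\mathbb R^K$ of squared radius $\theta^2k(1-k/m)$. With probability tending to one,

$$\|\xi\|_\infty^2\le C\|\xi\|^2\log n/K.\tag{15}$$

*Step 3: The regression sample.* Draw $(Y_i,z_i,u_i)_{i\le n}$ as in Sect. 2.2. Let $T$ be the $n\times m$ matrix with $i$th row

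$$\frac1{2\sqrt n}\big(Y_i,\ \sqrt Kz_{i1}h_1(u_i),\ \dots,\ \sqrt Kz_{i1}h_K(u_i)\big).$$

Its last $K$ columns are orthogonal, so $\|T\|^2\le(\|Y\|^2+K\max_jn_j)/(4n)$. This is at most one with probability tending to one. On that event, set

$$X=TON+(I-TT^\top)^{1/2}N',$$

where $N'$ is an independent $n\times p$ standard Gaussian matrix. Otherwise set $X=0$.

Under the null hypothesis, the sample is within $o(1)$ of $P_0^n$ in total variation. Under the alternative, given $(H,S,O)$, it is within $o(1)$ of $P_{S,g,t}^n$, where

$$t=\frac{\xi_0}{2\sqrt n},\qquad g=\frac{\sqrt K}{2\sqrt n}\sum_{j=1}^K\xi_jh_j.$$

*Step 4: The test.* We have $qt^2\to0$. On the event (15), $q\|g\|_\infty^2\le C(q/n)\sqrt K\to0$. By (8) and the choice of $K$,

$$\|\alpha_0\|^2\asymp\frac{q^2\theta^4k^3}{n^2K}\asymp\frac{K^{-2r}}{\log^7n}.$$

On (15), the squared coefficients of the $h_j$ in $\alpha_{01}$ are at most $CK^{-2r}/\log^6n$, so (C4) holds. By Lemma 4, $P_{S,g,t}\in\mathcal P$.

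Suppose that an estimator as in the theorem exists. Its squared error is $O_P(K^{-2r}/\log^8n)$ uniformly over $\mathcal P$. Apply it to the constructed sample, and reject the null hypothesis when $\|\bar\alpha\|^2>K^{-2r}(\log n)^{-15/2}$. This test runs in polynomial time and both of its error probabilities tend to zero, contradicting Hypothesis BPC. □
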